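\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RC}{R_\text{CDF}}
\newcommand{\RP}{R_\text{PDF}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{The Half-Duplex AWGN Multiple-Relay Channel: How Much Can Partial Decoding Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Johnson, and Kellett proved that, with one half-duplex Gaussian relay, partial-decode-forward exceeds the complete-decode-forward rate by a factor of at most $9/8$. They asked what happens with more relays. We consider $N$ single-antenna half-duplex relays with arbitrary gains, fixed slots, and per-symbol power constraints, and we let complete-decode-forward choose its relays and their order. We prove that the factor is at most $N/2+1$ at every SNR, for all codes in which the relays send functions of the message. This factor is the best possible for every even $N$. For odd $N$, the best factor lies between $N/2+5/8$ and $N/2+1$, and it equals the lower value when $N=1$. We also show that the capacity is at most $N+1$ times the complete-decode-forward rate, which is the best possible for every $N$, and at most $N/2+1$ times that rate plus $(N+1)/4$ bits.
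\end{abstract}

\section{Introduction}

A relay that decodes before it transmits passes no noise on to other nodes, but the rate must be low enough for it to decode. In {\it complete-decode-forward (CDF)}, each participating relay recovers the whole message. In {\it partial-decode-forward (PDF)}, different relays may recover different parts of it. Both strategies originate in~\cite{covergamal79}. Half-duplex rates have been derived for PDF with one relay~\cite{hostmadsenzhang05} and with several~\cite{rostfettweis09}, and for CDF with several relays~\cite{ongmotanijohnson12}. CDF needs a route, a schedule, and a single message rate, whereas PDF must also decide which relay learns which part. It is therefore useful to know how much the simpler strategy can lose.

For the additive white Gaussian noise (AWGN) half-duplex channel with one relay, Ong, Johnson, and Kellett~\cite{ojk11} showed that the PDF rate is at most $9/8$ times the CDF rate when the relay hears the source better than the destination does. They left the multiple-relay comparison open.

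The nearest results for many relays concern routing. In full-duplex networks, Ezzeldin, Sengupta, and Fragouli~\cite{ezzeldin17} showed that the best path attains a fraction $1/(\lfloor N/2\rfloor+1)$ of the approximate capacity, less $2\log\frac{N+2}{2}$ bits, and that this fraction is tight. In half-duplex diamond networks, Jain, Mohajer, and Cardone~\cite{jain20} showed that the tight fraction for the best single relay is $1/(2+2\cos\frac{2\pi}{N+2})$. Both results involve additive gaps, so they say nothing at low signal-to-noise ratio (SNR). At all SNRs, orthogonalizing the links of a network of maximum degree $D$ attains a fraction $1/(2D(D+1))$ of the cut-set bound~\cite[Thm.~8.6]{adt11}. None of these results compares PDF with CDF.

\subsection{Main Results}

Let $\RC$ be the CDF rate, optimized over the relays used, their order, the schedule, and Gaussian inputs. Let $\RP$ be the highest rate of codes in which every relay, with high probability, sends a function of the message. This class contains the usual PDF schemes. Let $C$ be the capacity. Section~\ref{sec:background} gives the definitions.

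\begin{theorem}\label{theorem:main}
For the AWGN half-duplex channel with $N\geq1$ relays, arbitrary gains, fixed slots, and per-symbol power constraints,
\begin{equation}
\RC\leq\RP\leq\rho_N\RC,\quad
\rho_N\triangleq\begin{cases}9/8,&N=1,\\ N/2+1,&N\geq2.\end{cases}
\end{equation}
If $N=1$ or $N$ is even, no smaller factor is valid for all channels. If $N\geq3$ is odd, no factor below $N/2+5/8$ is valid for all channels.
\end{theorem}

Thus each relay can add at most 50\% of the CDF rate, and two relays already allow a gain arbitrarily close to 100\%. The case $N=1$ is the bound of~\cite{ojk11}, stated here for the wider class of codes. Its tightness was supported numerically in~\cite{ojk11}. For odd $N\geq3$, we determine the best factor only to within $3/8$.

The same method compares CDF with all codes.

\begin{theorem}\label{theorem:capacity}
Under the assumptions of Theorem~\ref{theorem:main},
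\begin{align}
C&\leq(N+1)\RC,\label{eq:cap1}\\
C&\leq\Big(\frac N2+1\Big)\RC+\frac{N+1}{4}.\label{eq:cap2}
\end{align}
The factor in \eqref{eq:cap1} is the best possible for every $N$. For even $N$, the factor in \eqref{eq:cap2} is the best possible, even if the additive term is replaced by any other function of $N$.
\end{theorem}

The full-duplex proof in~\cite{ezzeldin17} finds a cut on which every link is weak, and that step loses a factor of two when relays must divide their time. Indeed, routing alone cannot attain the factor $N/2+1$: for $N=3$, the ratio in~\cite{jain20} is about $2.618$. We instead convert the signalling of a given code into a CDF scheme in which the relays join one at a time and receivers combine what they hear from all earlier nodes.

\section{Background}\label{sec:background}

\subsection{Channel Model}

Node $0$ is the source, nodes $1,\dotsc,N$ are the relays, and node $d=N+1$ is the destination. A listening node $j$ receives
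\begin{equation}
Y_j=\sum_{i=0}^N h_{ij}X_i+Z_j.
\end{equation}
The gains $h_{ij}$ are real, fixed, and known to all nodes. They may be zero, and $h_{ii}=0$. The noises are standard Gaussian and independent across nodes and time.

A {\it cut} is a set $A$ with $0\in A\subseteq\{0,\dotsc,N\}$, and $A^c$ is the set of all other nodes, including $d$. Once $A$ is fixed, $\bg_j$ denotes the column vector $(h_{ij})_{i\in A}$.

We write $\log$ for the base-2 logarithm, $\Gamma(x)\triangleq\frac12\log(1+x)$, and $[x]^+\triangleq\max\{x,0\}$. For positive semidefinite matrices $\Sigma$ and $M$, let
\begin{equation}
\Phi(\Sigma,M)\triangleq\tfrac12\log\det(\Id+\Sigma M).
\end{equation}
We use the standard facts that $\Phi$ is nondecreasing in each argument, that $\Phi(\Sigma,M+M')\leq\Phi(\Sigma,M)+\Phi(\Sigma,M')$, and that $\Phi(\Sigma,\bg\bg\tp)=\Gamma(\bg\tp\Sigma\bg)$.

\subsection{Rate Definition}

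A code of length $n$ and rate $R$ carries a message $W$ that is uniform over $2^{nR}$ values. The source input is a function of $W$. Each relay input $X_{it}$ is a function of that relay's outputs before time $t$. The destination forms an estimate $\hat W$ from its outputs. The capacity $C$ is the supremum of the rates at which $\Pr\{\hat W\neq W\}$ can be made to vanish as $n\to\infty$.

\subsection{Half-Duplex and Power Constraints}

We adopt the constraints of~\cite{ojk11}. The {\it state} $s_t\subseteq\{0,\dotsc,N\}$ is the set of nodes that transmit at time $t$, and it always contains the source. A node in $s_t$ receives $0$. A node outside $s_t$ listens and sends $0$. The slots are fixed, meaning that $s_1,\dotsc,s_n$ are part of the code and do not depend on the message or the noise. The per-symbol power constraint is $\mathbb E[X_{it}^2]\leq P_i$ for all $i$ and $t$. The SNR of a link is $\lambda_{ij}\triangleq h_{ij}^2P_i$.

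\subsection{Achievable Rates}

A {\it signalling} is a finite family $(p_q,s_q,K_q)_q$. The $p_q$ are probabilities and the $s_q$ are states. Each $K_q$ is a covariance matrix for $(X_0,\dotsc,X_N)$ whose $i$-th diagonal entry is at most $P_i$, and is zero if $i\notin s_q$. For $X\sim\mathcal N(0,K_q)$ and a cut $A$, let $\Sigma_q^A$ be the covariance of $X_A$ given $X_{A^c}$, where $X_d=0$. For $j\in A^c$, define
\begin{align}
r_j(A)&\triangleq\sum_{q:\,j\notin s_q}p_q\,\Gamma(\bg_j\tp\Sigma_q^A\bg_j),\\
\ell_j(A)&\triangleq\sum_{q}p_q\,\Gamma(\bg_j\tp\Sigma_q^A\bg_j).
\end{align}
So $r_j(A)$ is the rate that node $j$ receives from $A$, and $\ell_j(A)\geq r_j(A)$ also counts the slots in which $j$ is scheduled to transmit. Gaussian conditioning gives three properties.
\begin{itemize}
\item[(a)] Both $r_j(A)$ and $\ell_j(A)$ are nondecreasing in $A$ over cuts that omit $j$. This holds because $\bg_j\tp\Sigma_q^A\bg_j$ is the variance of $\sum_i h_{ij}X_i$ given $X_{A^c}$.
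\item[(b)] No diagonal entry of $\Sigma_q^A$ exceeds the corresponding entry of $K_q$.
\item[(c)] If $A\subseteq B$ and $X_B\sim\mathcal N(0,\Sigma_q^B)$, then the covariance of $X_A$ given $X_{B\setminus A}$ is $\Sigma_q^A$.
\end{itemize}

A {\it route} is a sequence of distinct nodes $(0,j_1,\dotsc,j_m)$ with $j_m=d$. Put $A_k=\{0,j_1,\dotsc,j_{k-1}\}$. For any signalling in which only nodes on the route transmit, CDF achieves all rates below
\begin{equation}
\min_{1\leq k\leq m}r_{j_k}(A_k);\label{eq:cdf}
\end{equation}
see~\cite{xiekumar05} and~\cite[Thm.~3]{ongmotanijohnson12}. We define $\RC$ as the supremum of \eqref{eq:cdf} over routes and signallings. Allowing several covariances per state does not change $\RC$, because \eqref{eq:cdf} is concave in them. For $N=1$ and $\lambda_{01}>\lambda_{02}$, this is the CDF rate of~\cite{ojk11}.

We call a code a {\it PDF code with failure probability at most $\epsilon$} if there are functions $x_{it}(\cdot)$ such that
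\begin{equation}
\Pr\{\hat W=W\text{ and }X_{it}=x_{it}(W)\text{ for all }i,t\}\geq1-\epsilon.\label{eq:pdf}
\end{equation}
We define $\RP$ as the supremum of the rates of such codes with $n\to\infty$ and $\epsilon\to0$. Any scheme in which relays reliably decode functions of the message, and send functions of what they decoded, satisfies \eqref{eq:pdf}. In particular, $\RC\leq\RP\leq C$.

One such scheme for $N=1$~\cite{hostmadsenzhang05} lets the relay listen for a fraction $\alpha$ of the time. With independent source and relay inputs, it achieves all rates below
\begin{multline}
\min\{\alpha\Gamma(\lambda_{01})+(1-\alpha)\Gamma(\lambda_{02}),\\
\alpha\Gamma(\lambda_{02})+(1-\alpha)\Gamma(\lambda_{02}+\lambda_{12})\}.\label{eq:hmz}
\end{multline}

\section{CDF vs.\ PDF for $N$ Relays}

We begin with a converse for PDF codes. Their reliability depends only on the marginal channel of each receiver, so we may correlate the noises. This idea is due to Sato~\cite{sato78}; see~\cite{zhang10} for the single-relay channel.

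\begin{lemma}\label{lemma:converse}
For every $R<\RP$, there is a signalling with the following property. For every cut $A$, and all positive semidefinite $M_q$ such that $M_q\succeq\bg_j\bg_j\tp$ whenever $j\in A^c\setminus s_q$,
\begin{equation}
R\leq\sum_qp_q\,\Phi(\Sigma_q^A,M_q).\label{eq:converse}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lemma:converse}]
Take a PDF code of length $n$, rate $R'>R$, and failure probability at most $\eta^2$, where $0<\eta<1/(N+1)$. Discard the messages whose conditional failure probability exceeds $\eta$. At least a fraction $1-\eta$ remain. From now on, let $W$ be uniform on the remaining messages, and put $\xi_t=(x_{it}(W))_i$. Then $\xi_{it}=0$ for $i\notin s_t$, and the power constraint gives $(1-\eta)^2\mathbb E[\xi_{it}^2]\leq P_i$. Hence
\begin{equation*}
p_t=1/n,\qquad s_t,\qquad K_t=(1-\eta)^2\,\mathbb E[\xi_t\xi_t\tp]
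\end{equation*}
form a signalling indexed by $t$.

Suppose node $j$ is given $\sum_ih_{ij}\xi_{it}+Z_{jt}$ at each time it listens. Let $\mathcal G_j$ be the event that it then produces $\xi_{j1},\dotsc,\xi_{jn}$ if it is a relay, or $W$ if it is the destination. Success of the code implies $\mathcal G_j$, so $\Pr\{\mathcal G_j\}\geq1-\eta$. The event $\mathcal G_j$ depends only on $W$ and the noise at node $j$.

Fix $A$ and the matrices $M_t$. For $j\in A^c\setminus s_t$, we can write $\bg_j=M_t^{1/2}\bu_{jt}$ with $\|\bu_{jt}\|\leq1$. Let the vectors $\zeta_t$ and the scalars $\omega_{jt}$ be standard Gaussian, independent of each other and of $W$. Set
\begin{align*}
V_t&=M_t^{1/2}\xi_{A,t}+\zeta_t,\\
Z_{jt}&=\bu_{jt}\tp\zeta_t+(1-\|\bu_{jt}\|^2)^{1/2}\omega_{jt}.
\end{align*}
Each node's noise sequence has the correct law and is independent of $W$. Moreover, $\bg_j\tp\xi_{A,t}+Z_{jt}$ is a function of $(V_t,\omega)$.

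An observer of $\omega$ and $V_1,V_2,\dotsc$ can therefore run all the nodes in $A^c$. At time $t$, it computes their inputs $\hat\xi_t$ from their past outputs. It then gives each listening node $j$ the output $\bg_j\tp\xi_{A,t}+Z_{jt}+\sum_{i\in A^c}h_{ij}\hat\xi_{it}$. On $\bigcap_{j\in A^c}\mathcal G_j$, induction on $t$ shows that $\hat\xi_t=\xi_{A^c,t}$ for all $t$ and that the observer recovers $W$.

Let $D_t$ be the indicator that $\hat\xi_\tau=\xi_{A^c,\tau}$ for all $\tau\leq t$, and put $U_t=(D_t,D_tV_t)$. The sequence $D^n$ takes at most $n+1$ values. Fano's inequality and the chain rule give
\begin{multline*}
(1-(N+1)\eta)H(W)-1\leq I(W;U^n|\omega)\\
\leq\log(n+1)+\sum_tI(W;D_tV_t|\omega,U^{t-1},D_t).
\end{multline*}
Only the event $D_t=1$ contributes to the $t$-th summand. On that event, $\xi_{A^c,t}$ is a function of $(\omega,U^{t-1})$. Also, $\zeta_t$ is independent of $(W,\omega,U^{t-1},D_t)$. The summand is thus at most
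\begin{align*}
&\Pr\{D_t=1\}\,I(W;V_t|\xi_{A^c,t},D_t=1)\\
&\quad\leq I(W;V_t|\xi_{A^c,t},D_t)\leq h(V_t|\xi_{A^c,t})-h(\zeta_t)\\
&\quad\leq\Phi\big((1-\eta)^{-2}\Sigma_t^A,M_t\big)\\
&\quad\leq\Phi(\Sigma_t^A,M_t)-(N+1)\log(1-\eta).
\end{align*}
The third line follows by subtracting the best linear estimate of $\xi_{A,t}$ from $\xi_{A^c,t}$ and applying the Gaussian maximum-entropy bound.

Finally, $H(W)\geq nR'+\log(1-\eta)$. After division by $n$, all error terms vanish as $n\to\infty$ and $\eta\to0$, uniformly in $A$ and the $M_t$. A sufficiently long code therefore gives \eqref{eq:converse}.
\end{IEEEproof}

The next lemma supplies one matrix $M$ that works for all input covariances at once. It uses John's ellipsoid~\cite{john48}, and \eqref{eq:john} is the Gaussian case of the geometric Brascamp--Lieb inequality~\cite{ball89}.

\begin{lemma}\label{lemma:john}
Let $\bg_j\in\mathbb R^k$ for $j$ in a finite set $J$. There are $c_j\in[0,1]$ with $\sum_jc_j\leq k$ such that $M=\sum_jc_j\bg_j\bg_j\tp$ satisfies $M\succeq\bg_j\bg_j\tp$ for all $j\in J$ and, for every $\Sigma\succeq0$,
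\begin{align}
\Phi(\Sigma,M)&\leq\sum_jc_j\Gamma(\bg_j\tp\Sigma\bg_j),\label{eq:john}\\
\Phi\Big(\Sigma,\sum_j\bg_j\bg_j\tp\Big)&\leq\Phi(\Sigma,M)+|J|/2.\label{eq:john2}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lemma:john}]
If there is no nonzero $\bg_j$, take $c=0$. Otherwise, work in the span of the $\bg_j$, and maximize $\ln\det M-\sum_jc_j$ over $c\geq0$. The objective tends to $-\infty$ as $\sum_jc_j\to\infty$ and as $M$ approaches a singular matrix, so a maximizer with $M\succ0$ exists.

Put $\bu_j=M^{-1/2}\bg_j$. The first-order conditions say that $\|\bu_j\|\leq1$, with equality if $c_j>0$. Hence $M\succeq\bg_j\bg_j\tp$. The identity $\sum_jc_j\bu_j\bu_j\tp=\Id$ gives $c_j\leq1$, and its trace gives $\sum_jc_j\leq k$.

Let $S=M^{1/2}\Sigma M^{1/2}$. Jensen's inequality in an eigenbasis of $S$ gives
\begin{align*}
\log\det(\Id+S)&=\sum_jc_j\,\bu_j\tp\log(\Id+S)\,\bu_j\\
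&\leq\sum_jc_j\log(1+\bu_j\tp S\bu_j),
\end{align*}
which is \eqref{eq:john}. Next, let $U$ be the matrix with columns $\bu_j$, and put $F=\Id+UU\tp$. Then
\begin{align*}
\det(\Id+SUU\tp)&\leq\det(\Id+SF)=\det(F^{-1}+S)\det F\\
&\leq\det(\Id+S)\det(\Id+U\tp U).
\end{align*}
Hadamard's inequality bounds the last factor by $2^{|J|}$, which proves \eqref{eq:john2}.
\end{IEEEproof}

For a threshold $\theta\geq0$, define
\begin{equation}
\Delta_j(A,\theta)\triangleq\min\{r_j(A),[\ell_j(A)-\theta]^+\}.
\end{equation}
The following bound is a half-duplex relative of Jindal and Goldsmith's bound on dirty-paper coding over time division~\cite{jindal05}.

\begin{lemma}\label{lemma:cut}
For $R<\RP$, the signalling of Lemma~\ref{lemma:converse} satisfies, for every cut $A$ and every $\theta\geq0$,
\begin{equation}
R\leq|A|\theta+\sum_{j\in A^c}\Delta_j(A,\theta).\label{eq:cut}
\end{equation}
In particular, taking $\theta=0$,
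\begin{equation}
R\leq\sum_{j\in A^c}r_j(A).\label{eq:cut0}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lemma:cut}]
Let $J=\{j\in A^c:[\ell_j(A)-\theta]^+<r_j(A)\}$, and take $M$ and $c_j$ from Lemma~\ref{lemma:john} with $k=|A|$. Apply Lemma~\ref{lemma:converse} with
\begin{equation*}
M_q=M+\sum_{j\in A^c\setminus(J\cup s_q)}\bg_j\bg_j\tp.
\end{equation*}
Subadditivity of $\Phi$ and \eqref{eq:john} give
\begin{equation*}
R\leq\sum_{j\in J}c_j\ell_j(A)+\sum_{j\in A^c\setminus J}r_j(A).
\end{equation*}
Now use $c_j\ell_j(A)\leq c_j\theta+[\ell_j(A)-\theta]^+$ and $\sum_jc_j\leq|A|$.
\end{IEEEproof}

\subsection{An Upper Bound on the Ratio}

The terms $\Delta_j$ are large when a relay could decode by listening for longer. The main step shows that CDF can exploit exactly these terms. The construction borrows the listen-until-able-to-decode rule of dynamic decode-forward~\cite{azarian05} and the greedy growth of a route~\cite{ongmotani07}. Here, however, a relay that joins continues to listen in its original slots, and it counts on those slots when deciding to join. The resulting schedule is fixed in advance.

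\begin{lemma}\label{lemma:schedule}
For every signalling and every $\theta>\RC$, there are cuts $A$ and $B$ such that
\begin{equation}
\sum_{j\in B^c}r_j(B)+\sum_{j\in A^c}\Delta_j(A,\theta)\leq|A^c|\theta.\label{eq:schedule}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lemma:schedule}]
We construct cuts $A_1\subset A_2\subset\cdots$ and times $0=\tau_0\leq\tau_1\leq\cdots$, starting from $A_1=\{0\}$. Write $\delta_l=\tau_l-\tau_{l-1}$. At step $k$, for $j\in A_k^c$ and $\tau\in[\tau_{k-1},1]$, let
\begin{multline}
F_{jk}(\tau)=\sum_{l<k}\delta_l\ell_j(A_l)+(\tau-\tau_{k-1})\ell_j(A_k)\\
+(1-\tau)r_j(A_k).
\end{multline}
If $F_{jk}(\tau)<\theta$ for all $j$ and $\tau$, set $\tau_k=1$ and stop. Otherwise, let $\tau_k$ be the least $\tau$ at which some $F_{jk}(\tau)\geq\theta$, and let $j_k$ be such a node. If $j_k=d$, stop. If not, set $A_{k+1}=A_k\cup\{j_k\}$ and continue. The procedure ends after at most $N+1$ steps.

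{\it The destination is never selected.} Suppose $j_m=d$. Since $\ell_d=r_d$, the function $F_{dm}$ is constant, so we may reset $\tau_m=1$. Define a new signalling indexed by pairs $(l,q)$ with $l\leq m$. The pair $(l,q)$ has probability $\delta_lp_q$ and state $s_q\cap A_l$. The inputs of $A_l$ have covariance $\Sigma_q^{A_l}$, and all other inputs are zero. This is a valid signalling by property (b).

Consider node $j_k$ on the route $(0,j_1,\dotsc,j_m)$. In a phase $l\leq k$, it always listens and only nodes of $A_l\subseteq A_k$ transmit. That phase contributes $\delta_l\ell_{j_k}(A_l)$ to its rate in \eqref{eq:cdf}. In a phase $l>k$, it listens when $j_k\notin s_q$. By property (c), that phase contributes $\delta_lr_{j_k}(A_k)$. Its total rate is therefore $F_{j_kk}(\tau_k)\geq\theta$. This holds for every $k\leq m$, which contradicts $\theta>\RC$.

Hence the procedure stops with $\sum_l\delta_l=1$. By the minimality of $\tau_k$ and continuity,
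\begin{equation}
F_{jk}(\tau_k)\leq\theta\quad\text{whenever }\delta_k>0\text{ and }j\in A_k^c.\label{eq:stuck}
\end{equation}

{\it Each node contributes at most $\theta$.} Let $A$ be the first cut $A_l$ with $\delta_l>0$, and fix $j\in A^c$. Let $k$ be the largest index with $\delta_k>0$ and $j\notin A_k$. Put $\tau=\tau_k>0$ and
\begin{equation*}
S_j=\sum_{l:\,j\notin A_l}\delta_lr_j(A_l)=\sum_{l\leq k}\delta_lr_j(A_l).
\end{equation*}
Inequality \eqref{eq:stuck} reads
\begin{equation}
\sum_{l\leq k}\delta_l\ell_j(A_l)+(1-\tau)r_j(A_k)\leq\theta.\label{eq:budget}
\end{equation}
We bound its left-hand side from below in two ways.

First, $\ell_j\geq r_j$, and property (a) gives $r_j(A_k)\geq S_j/\tau$. The left-hand side is thus at least $S_j+(1-\tau)S_j/\tau=S_j/\tau$, so
\begin{equation}
S_j\leq\tau\theta.\label{eq:first}
\end{equation}
Second, by property (a), it is at least $\tau\ell_j(A)+(1-\tau)r_j(A)$. Write $\Delta=\Delta_j(A,\theta)$. If $\Delta>0$, then $\ell_j(A)\geq\theta+\Delta$ and $r_j(A)\geq\Delta$, so \eqref{eq:budget} gives $\tau\theta+\Delta\leq\theta$. Whether or not $\Delta>0$, we obtain
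\begin{equation}
\Delta_j(A,\theta)\leq(1-\tau)\theta.\label{eq:second}
\end{equation}

Add \eqref{eq:first} and \eqref{eq:second}, and sum over $j\in A^c$. Every $A_l$ with $\delta_l>0$ contains $A$, so
\begin{equation*}
\sum_l\delta_l\sum_{j\in A_l^c}r_j(A_l)+\sum_{j\in A^c}\Delta_j(A,\theta)\leq|A^c|\theta.
\end{equation*}
Take $B$ to be a cut $A_l$ that minimizes the inner sum.
\end{IEEEproof}

We can now prove the bound of Theorem~\ref{theorem:main} for $N\geq2$. Let $R<\RP$ and $\theta>\RC$. Apply Lemma~\ref{lemma:schedule} to the signalling of Lemma~\ref{lemma:converse}. Adding \eqref{eq:cut} for $A$ to \eqref{eq:cut0} for $B$, and using \eqref{eq:schedule}, gives
\begin{equation}
2R\leq|A|\theta+|A^c|\theta=(N+2)\theta.\label{eq:sum}
\end{equation}
Letting $R\uparrow\RP$ and $\theta\downarrow\RC$ yields $\RP\leq(N/2+1)\RC$.

\subsection{A Note on the Single-Relay Case}

For $N=1$, Lemma~\ref{lemma:converse} leads to the upper bound used in~\cite{ojk11}. We include a short version of their calculation. Define $u,a,b\geq0$ by $u=\Gamma(\lambda_{02})$ and
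\begin{align*}
u+a&=\Gamma(\max\{\lambda_{01},\lambda_{02}\}),\\
u+b&=\Gamma\big([\sqrt{\lambda_{02}}+\sqrt{\lambda_{12}}]^2\big).
\end{align*}
Let $\alpha$ be the probability that the relay listens. For the cut $\{0\}$, take $M_q=\max\{h_{01}^2,h_{02}^2\}$ when the relay listens and $M_q=h_{02}^2$ otherwise. This gives $R\leq u+\alpha a$. For the cut $\{0,1\}$, taking $M_q=\bg_2\bg_2\tp$ gives $R\leq u+(1-\alpha)b$.

If $ab=0$, then $\RP\leq u\leq\RC$. Otherwise, $\RP\leq u+ab/(a+b)$. CDF with full power, coherent transmission, and listening fraction $(u+b)/(u+a+b)$ shows that
\begin{equation*}
\RC\geq\frac{(u+a)(u+b)}{u+a+b}=u+\frac{ab}{u+a+b}.
\end{equation*}
Applying the AM--GM inequality to each factor of the denominator below,
\begin{equation}
\frac{\RP}{\RC}-1\leq\frac{uab}{(a+b)(u+a)(u+b)}\leq\frac18.
\end{equation}

\subsection{A Note on the Tightness of the Bound}\label{sec:tight}

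We adapt the parallel-link network of~\cite{ezzeldin17}. Let all powers be $1$, and call $\Gamma(\lambda_{ij})$ the capacity of link $(i,j)$. Put $k=\lfloor N/2\rfloor+1$. Name the source $e_1$, the destination $f_1$, and $2k-2$ of the relays $e_2,\dotsc,e_k,f_2,\dotsc,f_k$. If $N$ is odd, one relay $v$ remains. For parameters $\nu,T>0$, the only nonzero links are these.
\begin{itemize}
\item For $i\geq2$, the links $(e_1,e_i)$ and $(f_i,f_1)$ have capacity $T$, and $(e_i,f_i)$ has capacity $4\nu$.
\item If $N$ is even, $(e_1,f_1)$ has capacity $4\nu$.
\item If $N$ is odd, $(e_1,f_1)$ has capacity $3\nu$, and $(e_1,v)$ and $(v,f_1)$ have capacity $6\nu$.
\end{itemize}

To bound $\RC$, consider the first of $f_1,\dotsc,f_k$ on a route. It hears at most one of its predecessors and receives at most $4\nu$, unless it is $f_1$ and $v$ is on the route. In that case, let $v$ listen for a fraction $\alpha$ of the time. Since $\Gamma(4x)\leq\Gamma(x)+1$, the rate is at most
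\begin{equation*}
\min\{6\nu\alpha,\;3\nu\alpha+(1-\alpha)(6\nu+1)\}\leq4\nu+1,
\end{equation*}
where we averaged the two terms with weights $1/3$ and $2/3$. Hence $\RC\leq4\nu+1$ for every $T$.

For PDF, use three phases. First, the source sends a separate part of the message to each of $e_2,\dotsc,e_k$ in turn. Second, all $e_i$ transmit while all $f_i$ listen, so that each pair $(e_i,f_i)$ carries its own part without interference. Third, $f_2,\dotsc,f_k$ pass their parts to the destination in turn. The first and third phases take a vanishing fraction of the time as $T\to\infty$.

For even $N$, the rate tends to $4\nu k$. For odd $N$, the nodes $e_1$, $v$, and $f_1$ use \eqref{eq:hmz} with $\alpha=1/2$ during the second phase. They carry $9\nu/2$, so the rate tends to $4\nu k+\nu/2$. Letting $\nu\to\infty$, the best factor is at least $k=N/2+1$ for even $N$, and at least $k+1/8=N/2+5/8$ for odd $N$. The latter equals $9/8$ when $N=1$. This completes the proof of Theorem~\ref{theorem:main}. $\hfill\blacksquare$

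\begin{remark}\label{remark:ordered}
A natural extension of the condition $\lambda_{01}>\lambda_{02}$ in~\cite{ojk11} is that $\lambda_{ij}>\lambda_{il}>0$ whenever $i<j<l$. For even $N$, this condition does not lower the factor, even with reciprocal gains.

To see this, take unit powers and the clusters $\{0,\dotsc,k-1\}$ and $\{k,\dotsc,2k-1\}$. Let $h_{ij}=G/|i-j|$ within a cluster and $h_{ij}=g/|i-j|$ across clusters, with $G>g>0$. The first node of the second cluster on any route shows that $\RC\leq\Gamma(k^2g^2)$. As $G\to\infty$, the first cluster can learn the message in negligible time. The cross gains form a Cauchy matrix, which is invertible. Zero-forcing therefore delivers a separate part to each node of the second cluster at SNR $\kappa g^2$, where $\kappa>0$ depends only on $k$. The destination collects these parts in negligible time. The ratio $k\Gamma(\kappa g^2)/\Gamma(k^2g^2)$ tends to $k$ as $g\to\infty$.
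\end{remark}

\section{CDF vs.\ the Capacity}

\subsection{Upper Bounds}

We now prove Theorem~\ref{theorem:capacity}. Let $R<C$. Apply the cut-set bound~\cite[Ch.~18]{elgamalkim11} and the Gaussian maximum-entropy bound to a long code of rate above $R$, with $K_t=\mathbb E[X_tX_t\tp]$. This gives a signalling such that, for every cut $A$,
\begin{equation}
R\leq\sum_qp_q\,\Phi\Big(\Sigma_q^A,\sum_{j\in A^c\setminus s_q}\bg_j\bg_j\tp\Big).\label{eq:cutset}
\end{equation}
By subadditivity of $\Phi$, inequality \eqref{eq:cut0} still holds. For $\theta>\RC$, Lemma~\ref{lemma:schedule} then gives $R\leq|A^c|\theta\leq(N+1)\theta$. This proves \eqref{eq:cap1}.

For \eqref{eq:cap2}, choose $J$ and $M$ as in the proof of Lemma~\ref{lemma:cut}. By monotonicity, subadditivity, and \eqref{eq:john2}, each $\Phi$ in \eqref{eq:cutset} is at most
\begin{equation*}
\Phi(\Sigma_q^A,M)+\frac{|J|}{2}+\sum_{j\in A^c\setminus(J\cup s_q)}\Gamma(\bg_j\tp\Sigma_q^A\bg_j).
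\end{equation*}
Hence \eqref{eq:cut} holds with $(N+1)/2$ added to its right-hand side. The argument for \eqref{eq:sum} now gives $2R\leq(N+2)\theta+(N+1)/2$, which proves \eqref{eq:cap2}.

\subsection{Asymptotic Cases}

\subsubsection{High SNR}
For even $N$, the networks of Section~\ref{sec:tight} have $\RC\leq4\nu+1$ and $\liminf_{T\to\infty}C\geq4\nu(N/2+1)$. Since $\nu$ is arbitrary, no additive term depending only on $N$ permits a smaller factor in \eqref{eq:cap2}.

\subsubsection{Low Source SNR}
Let $\lambda_{0j}=\lambda$ for all $j\geq1$. Give each relay a link of capacity $T$ to the destination, and set all other gains to zero. The first node after the source on any route shows that $\RC\leq\Gamma(\lambda)$.

Now let all relays listen, quantize their outputs with a fixed finite quantizer, and then send the results to the destination in turn. As $T\to\infty$, the forwarding time becomes negligible. Refining the quantizer then brings the rate arbitrarily close to $\Gamma((N+1)\lambda)$. Since $\Gamma((N+1)\lambda)/\Gamma(\lambda)\to N+1$ as $\lambda\to0$, the factor in \eqref{eq:cap1} cannot be reduced. This completes the proof of Theorem~\ref{theorem:capacity}. $\hfill\blacksquare$

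\section{Remarks}

The small gain from partial decoding found in~\cite{ojk11} is particular to one relay. With $N$ relays, the worst-case gain grows linearly in $N$, because separate parts of the message can cross a cut in parallel. For even $N$, no network gains more than the parallel-link networks of Section~\ref{sec:tight} do in the limit.

The proof of the factor $N/2+1$ never increases the average power of a node. That bound therefore also holds under block-average power constraints, with signallings required to satisfy $\sum_qp_qK_q(i,i)\leq P_i$. We have not treated schedules that depend on the message.

For odd $N\geq3$, the best factor lies in $[N/2+5/8,\,N/2+1]$. The case $N=1$ suggests that the lower end is correct, but we have not proved this.

\begin{thebibliography}{99}

\bibitem{covergamal79}
T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.

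\bibitem{hostmadsenzhang05}
A.~H{\o}st-Madsen and J.~Zhang, ``Capacity bounds and power allocation for wireless relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

\bibitem{rostfettweis09}
P.~Rost and G.~Fettweis, ``Protocols and performance limits for half-duplex relay networks,'' arXiv:0907.2309, 2009.

\bibitem{ongmotanijohnson12}
L.~Ong, M.~Motani, and S.~J. Johnson, ``On capacity and optimal scheduling for the half-duplex multiple-relay channel,'' arXiv:1207.3850, 2012.

\bibitem{ojk11}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The half-duplex AWGN single-relay channel: Full decoding or partial decoding?'' arXiv:1111.2098, 2011.

\bibitem{ezzeldin17}
Y.~H. Ezzeldin, A.~Sengupta, and C.~Fragouli, ``Wireless network simplification: The performance of routing,'' arXiv:1711.01007, 2017.

\bibitem{jain20}
S.~Jain, S.~Mohajer, and M.~Cardone, ``Best relay selection in Gaussian half-duplex diamond networks,'' arXiv:2001.02851, 2020.

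\bibitem{adt11}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{xiekumar05}
L.-L. Xie and P.~R. Kumar, ``An achievable rate for the multiple-level relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

\bibitem{sato78}
H.~Sato, ``An outer bound to the capacity region of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

\bibitem{zhang10}
L.~Zhang, J.~Jiang, A.~J. Goldsmith, and S.~Cui, ``Study of Gaussian relay channels with correlated noises,'' arXiv:1002.3192, 2010.

\bibitem{john48}
F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, 1948.

\bibitem{ball89}
K.~Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376. Springer, 1989.

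\bibitem{jindal05}
N.~Jindal and A.~Goldsmith, ``Dirty-paper coding versus TDMA for MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~5, 2005.

\bibitem{azarian05}
K.~Azarian, H.~El Gamal, and P.~Schniter, ``On the achievable diversity-multiplexing tradeoff in half-duplex cooperative channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.

\bibitem{ongmotani07}
L.~Ong and M.~Motani, ``Optimal routing for the Gaussian multiple-relay channel with decode-and-forward,'' arXiv:0704.2926, 2007.

\bibitem{elgamalkim11}
A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
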